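# On the Galois Groups of Minimal Problems in Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Galois group of a minimal problem decides whether its solver can be split into smaller solvers, and whether it can be solved by radicals. We study these groups for low-rank matrix factorization, in every rank and with arbitrary linear measurements. We classify them exactly for the indecomposable problems in which some instance has an isolated multiple solution. With at least three solutions, they are the wreath products $R\wr H$ in product action, where $H$ is any transitive group and $R$ is one of an explicit list of Weyl groups of types $A$, $D$ and $E_6$. We then show that every such group arises from a pattern of observed entries, in a rank depending on the group, provided that $H$ is the monodromy group of a cover of the line defined over $\mathbb Q$. In particular, every finite group is a quotient of the Galois group of an indecomposable minimal pattern.

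## 1. Introduction

Let $\mathcal M_r$ be the variety of complex $m\times n$ matrices of rank $r<\min(m,n)$. Its points have the form

$$X=U^TV,\qquad U\in\mathbb C^{r\times m},\quad V\in\mathbb C^{r\times n},$$

and its dimension is $d=r(m+n-r)$. A *minimal problem* is a linear map $\pi:\mathbb C^{m\times n}\to\mathbb C^d$ whose restriction to $\mathcal M_r$ is dominant. An instance is the equation

$$\pi(X)=x,\qquad X\in\mathcal M_r. \tag{1}$$

The main case is that of missing data, where $\pi$ reads the entries marked by a binary *index matrix* $W$.

For general $x$ the solutions form a finite set $\Omega$. Moving $x$ along loops permutes $\Omega$, and these permutations form the transitive *Galois group* $G$ [10]. The problem is *indecomposable* if it does not factor into two problems of smaller degree. This holds exactly when $G$ is primitive [6]. A *multiple solution* is an isolated solution of some instance at which the differential of $\pi|_{\mathcal M_r}$ is singular.

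Call a permutation group *basic* if it is one of the following:

- $S_k$ acting on the $j$-element subsets of a $k$-element set, where $1\le j<k/2$;
- the Weyl group of $D_k$ acting on the $2^{k-1}$ half-spin weights, where $k\ge5$ is odd;
- the Weyl group of $E_6$ acting on 27 weights, as it does on the lines of a cubic surface.

If $R$ acts on $\Omega_0$ and $H\le S_h$, then $R\wr H=R^h\rtimes H$ acts on $\Omega_0^h$. This is the *product action*.

**Theorem 1.1.** *Let $G$ be a permutation group of degree at least three. It is the Galois group of an indecomposable minimal problem with a multiple solution if and only if $G=R\wr H$ in product action, with $R$ basic and $H$ transitive on $h\ge1$ points.*

The restriction applies in particular to index matrices of every rank. The converse uses general linear measurements, but index matrices suffice under an arithmetic condition.

**Theorem 1.2.** *Let $R$ be basic. Let the transitive group $H$ be the Galois group over $\mathbb C(c)$ of a polynomial $f\in\mathbb Q[c,\lambda]$ that is monic in $\lambda$. Then, in some rank, there is an indecomposable minimal index matrix with a multiple solution and Galois group $R\wr H$. Every finite group is a quotient of a group obtained in this way.*

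**Related work** Jiang, Oskarsson and Åström [12] introduced minimal index matrices. They generated them by Henneberg-like extensions and solved several families by gluing smaller problems. Rigidity of patterns is studied in [3, 13, 18, 20]. Sekiguchi and Tanigawa [19] describe discriminants of symmetric completion problems through stresses.

Duff et al. [6] compute Galois groups of individual minimal problems in vision in order to decompose them. Results for whole families are known for sparse polynomial systems [7], for Henneberg-1 rigid graphs [17], and for Schubert problems [21, 22]. The action of $S_k$ on subsets appears in Derksen's Schubert problems [22]. We know of no earlier classification for matrix factorization.

Several ingredients of our proofs are classical. The midpoint identity (2) is used in the quadratic case of the Jacobian conjecture [1]. Studying a system of quadrics through its singular members is standard [2]. Finite monodromy of Lefschetz pencils leads to root systems of types $A$, $D$, $E$ [4, §4.4]. Our constructions use Kostant's slice [14, 15] and Weil's restriction of scalars.

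This paper contributes (i) a reflection representation attached to a multiple solution, with no assumption on solutions at infinity, (ii) the resulting classification, and (iii) constructions of minimal problems with prescribed groups.

## 2. Multiple solutions

Write $T=\mathbb C^d$, $p=(U,V)$ and $F(p)=\pi(U^TV)$. The pairs of full rank form a principal $GL_r$-bundle over $\mathcal M_r$. Since $F$ is quadratic,

$$F(p)-F(p')=dF_{(p+p')/2}(p-p'). \tag{2}$$

This already restricts $G$ for every minimal problem.

**Proposition 2.1.** *Any two solutions are exchanged by an element of $G$.*

*Proof.* The orbits of $G$ on $\Omega\times\Omega$ correspond to the irreducible components of $\{F(p)=F(p')\}$ that dominate $T$. Put $p=z+w$ and $p'=z-w$. By (2), this variety is $\{dF_z(w)=0\}$. The connected group $\mathbb C^*$ acts on it by scaling $w$, and therefore preserves each component. The scalar $-1$ exchanges $p$ and $p'$. $\square$

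No nontrivial group of odd order can therefore occur, so the word "quotient" is needed in Theorem 1.2.

**Lemma 2.2.** *Suppose that there is a multiple solution. Then there is an irreducible hypersurface $Y\subset\mathcal M_r$ such that $B=\overline{\pi(Y)}$ is a hypersurface and a cone. Near a general point of $Y$, the map $\pi$ has the form $(y,t)\mapsto(y,t^2)$ in analytic coordinates, with $Y=\{t=0\}$.*

*Proof.* The critical locus is a hypersurface. Let $Y$ be a component through the multiple solution. That solution is isolated in its fibre, so $\dim B=d-1$. Both $Y$ and $B$ are stable under scaling. At a general point of $Y$ the map has the form $(y,t)\mapsto(y,t^e)$ with $e\ge2$.

Lift the curve $t\mapsto(0,t)$ to a curve $p(t)$ of factors, and regard $t$ also as a function of the factors. Let $\zeta\ne1$ satisfy $\zeta^e=1$. At the midpoint of $p(t)$ and $p(\zeta t)$, this function has value $(1+\zeta)t/2+O(t^2)$. Its derivative there along $p(t)-p(\zeta t)$ is $(1-\zeta)t+O(t^2)$. By (2), the derivative of its $e$-th power along this vector vanishes. Hence $\zeta=-1$, and $e=2$. $\square$

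## 3. Reflections from stresses

Throughout this section we assume that there is a multiple solution, and we keep $Y$ and $B$ from Lemma 2.2. Let $\tau\in G$ be the monodromy around a general point of $B$. It may move many solutions, including some that escape to infinity. Nevertheless it acts as a reflection in a suitable representation.

**Theorem 3.1.** *There are a rational representation $L$ of $G$ and an equivariant map $\kappa:\Omega\to L$, whose image spans $L$, such that $\tau$ acts on $L$ as a reflection.*

### 3.1. The variety of stresses

Identify $\omega\in T^*$ with the $m\times n$ matrix for which

$$\omega(F(U,V))=\operatorname{tr}(U\omega V^T).$$

Then $\omega$ annihilates the image of $dF_{(U,V)}$ exactly when $U\omega=0$ and $\omega V^T=0$. Such an $\omega$ is called a *stress*.

Let $\widetilde Y$ be the irreducible hypersurface of factors over $Y$. At a general point of $\widetilde Y$ the stresses form a line, the conormal line of $B$. Let $S$ be the closure of the union of these lines. Thus $\mathbb P(S)$ is the projective dual of $\mathbb P(B)$. Let $\rho$ be the general matrix rank on $S$, let $S^\circ$ be the set of smooth points of $S$ of rank $\rho$, and put $\ell=r\rho$.

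**Lemma 3.2.** *We have $\dim S=2\ell$. If $(U_0,V_0)\in\widetilde Y$ is general and $\omega_0\neq0$ is its stress, then $\dot\omega\mapsto\dot\omega V_0^T$ maps $T_{\omega_0}S$ onto the $\ell$-dimensional space of $m\times r$ matrices with columns in $\operatorname{im}\omega_0$.*

*Proof.* The variety

$$\{(\omega,U,V):\ \omega\in S^\circ,\ U\omega=0,\ \omega V^T=0\}$$

is a vector bundle over $S^\circ$. It is irreducible of dimension $\dim S+r(m+n)-2\ell$. Its projection to the space of factors lies in the critical locus of $F$ and contains a dense subset of the hypersurface $\widetilde Y$. The image therefore has the same closure as $\widetilde Y$. The general fibre has dimension one, so the total dimension is $r(m+n)$. This gives $\dim S=2\ell$.

Let $A$ be the space of $r\times n$ matrices with rows in the row space of $\omega_0$. Let $A'$ be the space of $m\times r$ matrices with columns in its column space. Both have dimension $\ell$. Since the rank is constant on $S^\circ$, there is a linear map

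$$\Psi:T_{\omega_0}S\to A\oplus A',\qquad \dot\omega\mapsto(U_0\dot\omega,\ \dot\omega V_0^T).$$

Its kernel is the stress line, so its image is a hyperplane.

Let $p(t)=(U(t),V(t))$ be the curve through $(U_0,V_0)$ from the proof of Lemma 2.2, with velocity $(\dot U,\dot V)$ at zero. Since $dF(\dot U,\dot V)=0$, every $(a,a')$ in the image of $\Psi$ satisfies

$$\operatorname{tr}(a\dot V^T)+\operatorname{tr}(\dot Ua')=0. \tag{3}$$

By Lemma 2.2, the function $\omega_0(F(p(t)))$ vanishes to order exactly two. Its leading coefficient is $\operatorname{tr}(\dot U\omega_0\dot V^T)$. The first term of (3) is therefore a nonzero linear form on $A$. Hence (3) defines the image of $\Psi$, and this image projects onto $A'$. $\square$

### 3.2. A cohomology class for each solution

Resolve the closure of the graph of $[\omega]\mapsto\ker\omega$. This gives a smooth projective variety $\widetilde S\to\mathbb P(S)$ of dimension $2\ell-1$, with the map an isomorphism over $\mathbb P(S^\circ)$. Write $[\omega(s)]$ for the image of $s$. There is a subbundle $\mathcal K\subset\widetilde S\times\mathbb C^n$ of rank $n-\rho$ with $\mathcal K_s\subseteq\ker\omega(s)$ for all $s$. For $x\in T$ put

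$$D_x=\{s\in\widetilde S:\ \omega(s)(x)=0\}.$$

Choose a dense open set $T^\circ\subset T$ over which the $D_x$ form a smooth family of hypersurfaces and (1) is a finite covering.

The rows of $V$ define a section $\sigma_V$ of the bundle $(\mathbb C^n/\mathcal K)^{\oplus r}$, which has rank $\ell$. At a zero of $\sigma_V$ we have $\omega V^T=0$. So if $F(U,V)=x$, all its zeros lie in $D_x$. For $x\in T^\circ$, the pullback of the Thom class by $\sigma_V$ gives

$$\kappa(U,V)\in H^{2\ell}(\widetilde S,\widetilde S\setminus D_x;\mathbb Q)\cong H^{2\ell-2}(D_x;\mathbb Q).$$

The same construction works in the family of all full-rank factors over $T^\circ$, so this class is locally constant. As $GL_r$ is connected, it depends only on $U^TV$. We obtain a monodromy-equivariant map $\kappa$ on $\Omega$. Let $L$ be the span of its image. Monodromy acts on $L$ through $G$.

**Lemma 3.3.** *For general $x_0\in B$, the section $D_{x_0}$ has exactly one singular point. It is an ordinary double point at $s_0=[\omega_0]$, where $\omega_0$ is conormal to $B$ at $x_0$.*

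*Proof.* Stratify the set of pairs $(s,x)\in\widetilde S\times B$ with $D_x$ singular at $s$ into smooth pieces. Differentiating $\omega(s)(x)=0$ along a piece gives $\omega(s)(\dot x)=0$, because the derivative in $s$ vanishes. Over a general $x_0$, generic smoothness shows that $\dot x$ ranges over all of $T_{x_0}B$. Thus $[\omega(s)]=[\omega_0]$. This point lies in $\mathbb P(S^\circ)$, so $s=s_0$.

By biduality, the dual of $\mathbb P(S)$ is the hypersurface $\mathbb P(B)$. A general tangent hyperplane of $\mathbb P(S)$ therefore has a nondegenerate tangency [8, Ch. 1]. $\square$

*Proof of Theorem 3.1.* Write $F(p(t))=x(t^2)$, where $x(\varepsilon)$ is a disc transverse to $B$ at $x_0$. By Lemma 3.3 and the Morse lemma with parameters, we can reparametrize $t$ and choose coordinates near $s_0$ in which $D_{x(t^2)}$ is

$$y_1^2+\dots+y_{2\ell-1}^2=t^2. \tag{4}$$

For small real $t>0$, let $\delta$ be the class of the real sphere in (4). The Picard–Lefschetz formula [16] states that monodromy acts on the middle cohomology by

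$$a\mapsto a\pm\langle a,\delta\rangle\delta.$$

We will show that $\langle\kappa(p(t)),\delta\rangle=\pm1$. Then $\delta\ne0$, and $\tau-1$ has rank one on $L$. Since $\tau$ has finite order, it is a reflection.

Identify $\mathbb C^n/\ker\omega_0$ with $\operatorname{im}\omega_0$. The derivative of $\sigma_{V_0}$ at $s_0$ is then $\dot\omega\mapsto\dot\omega V_0^T$, which is surjective by Lemma 3.2. So near $s_0$ the zero sets $Z_t$ of $\sigma_{V(t)}$ form a smooth family of $(\ell-1)$-dimensional manifolds, with $s_0\in Z_0$. The pairing we want is the intersection number of $Z_t$ with the sphere.

Rescale $y$ by $1/t$ and let $t\to0$. On compact sets, $Z_t$ converges smoothly to an affine space $y_0+N$ of dimension $\ell-1$ inside the quadric $\sum y_i^2=1$. The space $N$ is isotropic and $y_0\perp N$. In particular $N$ contains no nonzero real vector, so $N\cap\overline N=0$.

Let $e$ be a real unit normal to $N\oplus\overline N$. Then $N^\perp=N\oplus\mathbb Ce$, and so $y_0+N=\pm e+N$. This space meets the real sphere in exactly one point. The intersection is transverse within the quadric, again because $N$ contains no nonzero real vector. The pairing is $\pm1$. $\square$

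## 4. Classifying the indecomposable problems

We now prove the "only if" part of Theorem 1.1, using standard facts on root systems [11].

*Proof.* Give $L$ a rational $G$-invariant inner product. Let $\alpha\in L$ be a root of the reflection $\tau$, and put $\Phi=G\alpha$. The vectors of $\Phi$ have equal length, and their reflections preserve $\Phi$.

For $\beta,\gamma\in\Phi$, the number $2\langle\beta,\gamma\rangle/\langle\beta,\beta\rangle$ is rational. It is also twice the cosine of a rational multiple of $180^\circ$, since $G$ is finite. It is therefore an integer, and $\Phi$ is a simply laced root system. Its irreducible components $\Phi_1,\dots,\Phi_h$ are permuted transitively by $G$. Let $R$ be the Weyl group of $\Phi_1$.

Project $\kappa$ to the span of $\Phi$. The resulting map is not constant, since $\tau$ moves one of its values. By primitivity it is injective, and we identify $\Omega$ with its image. Then $R^h$ is a nontrivial normal subgroup of $G$, and hence is transitive. It follows that

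$$\Omega=\Omega_1\times\dots\times\Omega_h,$$

where $\Omega_i$ is a nonzero Weyl orbit in the span of $\Phi_i$.

If $\Omega_1=-\Omega_1$, then $\Omega=-\Omega$ and the antipodal pairs are blocks for $G$. This is impossible because $|\Omega|\ge3$. In particular $-1\notin R$. Thus $\Phi_1$ is $A_{k-1}$ with $k\ge3$, or $D_k$ with $k\ge5$ odd, or $E_6$.

In these cases $\operatorname{Aut}\Phi_1=R\times\{\pm1\}$. The stabilizer of $\Phi_1$ in $G$ therefore induces exactly $R$ on $\Omega_1$. Identifying the factors by elements of $G$ gives $R^h\le G\le R\wr S_h$. Hence $G=R\wr H$ with $H$ transitive.

A nontrivial $R$-invariant partition of $\Omega_1$ would give a nontrivial $G$-invariant product partition of $\Omega$. So $R$ is primitive on $\Omega_1$. Stabilizers of vectors are parabolic subgroups, so up to scale $\Omega_1$ is the orbit of a fundamental weight $\varpi_j$. We use Bourbaki's numbering.

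- In type $A_{k-1}$ this is the action on $j$-subsets. The orbit is stable under $-1$ if $2j=k$. Otherwise we may assume $j<k/2$ by taking complements.
- In type $D_k$, every fundamental orbit except the two half-spin orbits is stable under $-1$.
- In type $E_6$, the orbits of $\varpi_2$ and $\varpi_4$ are stable under $-1$. The stabilizer of $\varpi_3$ has index 216 and preserves $\{\pm\alpha_1\}$, whose stabilizer has index 36. That action is imprimitive, and so is the action on the orbit of $\varpi_5$. The remaining orbits have 27 points.

Thus $R$ is basic. $\square$

**Corollary 4.1.** *Suppose that a minimal problem has a multiple solution. If its Galois group is doubly transitive, or if its number of solutions is prime, then its Galois group is the full symmetric group.*

*Proof.* In either case the group is primitive, and degree two is immediate. Among the groups of Theorem 1.1, only $S_k$ on points is doubly transitive or has prime degree. $\square$

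## 5. Generating problems with a given group

Galois groups and multiple solutions make sense for any dominant map $\varphi:\mathcal X\to\mathcal T$ between smooth irreducible varieties of equal dimension.

**Definition 5.1.** Let $x_*$ be a multiple solution of $\varphi$. A map $\varphi'$ *simulates* $\varphi$ if there is a nonempty open subset $P$ of an affine space such that $\varphi'$ and $\varphi\times\mathrm{id}_P$ become isomorphic on dense open subsets of their sources and targets. We require the open subset of $\mathcal X\times P$ to meet $\{x_*\}\times P$.

Then $\varphi'$ has the same Galois group as $\varphi$, and it also has a multiple solution.

### 5.1. Quadratic maps for the basic groups

**Lemma 5.2.** *Every basic group $R$ is the Galois group of a map $Q:\mathbb C^N\to\mathbb C^N$ given by polynomials of degree at most two, with rational coefficients and with a multiple solution.*

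*Proof.* Take the split simple Lie algebra $\mathfrak g$ with Weyl group $R$. The weight defining the action belongs to a simple root $\alpha$ with coefficient one in the highest root. This root gives a grading $\mathfrak g=\mathfrak g_{-1}\oplus\mathfrak g_0\oplus\mathfrak g_1$. Put $\mathfrak p=\mathfrak g_0\oplus\mathfrak g_1$, let $e_\alpha$ be the simple root vector, and define on $\mathfrak g_0\oplus\mathfrak g_{-1}$

$$Q(\xi_0,z)=\Big(\xi_0,\ [z,\xi_0]-\tfrac12[z,[z,e_\alpha]]\Big).$$

For $\xi=e_\alpha+\xi_0+\xi_{-1}$, the equation $Q(\xi_0,z)=(\xi_0,\xi_{-1})$ says that $\exp(-\operatorname{ad}z)\xi\in\mathfrak p$. Its solutions are the conjugates of $\mathfrak p$ that contain $\xi$ and lie in the big cell.

Let $\mathfrak t$ be the Cartan subalgebra and $R_0$ the Weyl group of $\mathfrak g_0$. Over regular semisimple elements $\xi$, the conjugates of $\mathfrak p$ containing $\xi$ form the pullback of the covering $\mathfrak t/R_0\to\mathfrak t/R$.

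Let $e$ be the sum of the simple root vectors. Let $\mathfrak b_-$ be the opposite Borel subalgebra, with unipotent group $N_-$. Our family of elements $\xi$ contains $e+\mathfrak b_-$. By Kostant's theorem [14, 15], this space is $N_-$-equivariantly isomorphic to $N_-\times\mathfrak t/R$, with the second projection given by the invariant polynomials.

Hence a regular semisimple $\xi\in e+\mathfrak b_-$ with the invariants of $\eta\in\mathfrak t$ is $N_-$-conjugate to $e+w\eta\in\mathfrak p$, for every $w\in R$. All $|R/R_0|$ conjugates of $\mathfrak p$ containing $\xi$ therefore lie in the big cell. By openness the same holds for a general member of our family. The monodromy is contained in $R$, and it equals $R$ already on $e+\mathfrak b_-$.

Finally, the regular nilpotent element $\xi=e$ lies in only one conjugate of $\mathfrak p$, so $z=0$ is an isolated solution. The derivative $z\mapsto[z,e-e_\alpha]$ is nilpotent, so this solution is multiple. $\square$

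### 5.2. Wreath products

**Lemma 5.3.** *Let $R$ be basic. Let $f\in\mathbb C[c,\lambda]$ be monic of degree $h$ in $\lambda$, with transitive Galois group $H$ over $\mathbb C(c)$. Then some rank-one minimal problem has group $R\wr H$ and a multiple solution. Its coefficients are rational if those of $f$ are.*

*Proof.* Apply the polynomials $Q$ of Lemma 5.2 to $N$-tuples from the algebra $\mathbb C[\lambda]/(f(c,\lambda))$. In the basis $1,\lambda,\dots,\lambda^{h-1}$ this gives a map $Q(c,p)$ on $\mathbb C^{Nh}$, polynomial in $c$ and of degree at most two in $p$.

For general $c$, this map is a product of $h$ copies of $Q$, indexed by the roots of $f$. The monodromy of

$$\varphi(c,p)=(c,Q(c,p))$$

therefore lies in $R\wr H$ and surjects onto $H$. Loops with $c$ fixed give all of $R^h$, so the group is $R\wr H$. Taking the multiple solution in every factor gives a multiple solution of $\varphi$.

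We next remove the high powers of $c$. Let $Q(c,p)$ have degree at most $k$ in $c$. Introduce an unknown vector polynomial $w(\mu)$ of degree less than $k$, and consider

$$(c,p,w)\longmapsto\big(c,\ Q(\mu,p)-(\mu-c)w(\mu)\big). \tag{5}$$

Here the second output is read as a list of coefficients in $\mu$. All outputs have degree at most two in the unknowns. Dividing by $\mu-c$ leaves the remainder $Q(c,p)$, and the quotient can replace $w$ as a coordinate on the source. So (5) simulates $\varphi$.

Write (5) as $z\mapsto\beta((1,z),(1,z))$, with $z\in\mathbb C^{N'}$ and $\beta$ symmetric and bilinear. For a rank-one matrix $M=uv^T$ of size $N'+1$, take the $2N'+1$ linear measurements

$$M_{00},\qquad M_{i0}-M_{0i}\quad(1\le i\le N'),\qquad \beta(u,v).$$

Where $M_{00}\ne0$, we can write uniquely $M=\theta\,(1,z+y)(1,z-y)^T$. The measurements become

$$\theta,\qquad 2\theta y,\qquad \theta\big(\beta((1,z),(1,z))-\beta((0,y),(0,y))\big).$$

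This rank-one problem therefore simulates (5). $\square$

*Proof of Theorem 1.1, "if" part.* By Riemann's existence theorem, every finite transitive group $H$ arises from some $f$ as in Lemma 5.3. The basic groups are primitive and not regular. Hence $R\wr H$ is primitive in product action [5, Lemma 2.7A], and the problem of Lemma 5.3 is indecomposable. $\square$

### 5.3. Index matrices

It remains to replace linear measurements by observed entries. The data must be generic, so they cannot be used to store the coefficients of the measurements. We store those coefficients in the pattern instead.

**Lemma 5.4.** *A rank-one minimal problem with rational coefficients and a multiple solution is simulated by a minimal index matrix of some rank.*

*Proof.* Let the unknown matrix $M$ have size $a\times b$. After rational changes of bases, we may assume that the multiple solution $M_*$ has no zero entry.

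**Reduction to sums.** Scale the measurements to have integer coefficients. Adjoining a variable $x'$ and the measurement $x+x'$ produces a copy of $-x$, up to the new datum. Repeating this gives any number of copies of $\pm M_{i\alpha}$. The problem is thus simulated by one with variables $\hat y_\beta$, indexed by a set $K\supseteq[a]\times[b]$, and measurements

$$\sum_{\beta\in J_k}\hat y_\beta,\qquad k=1,\dots,q, \tag{6}$$

for certain $J_k\subseteq K$. Here $\hat y_{(i,\alpha)}=M_{i\alpha}$, and the other variables are free.

**The reference block.** Put $I=[b]$ and $r=b+|K|$. Start with a fully observed $r\times r$ block whose columns are indexed by $I\sqcup K$. When this block is invertible, we identify each row of $X$ with its vector $y\in\mathbb C^r$ of entries in the reference columns. Each further column is then a vector $v\in\mathbb C^r$, with entries $y\cdot v$. Add one column $g$ observed in the reference rows.

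Below, $q$ observed entries will be called *final*. All other observed entries are *parameters*, and *known* means determined by the parameters. We use two devices.

*A relation* on three rows $y,y',y''$ consists of $r$ new columns, observed in these rows and in the first $r-2$ reference rows. Suppose that all maximal minors of this $(r+1)\times r$ block are nonzero. Its left kernel imposes

$$y=\gamma y'+\gamma'y''+z,$$

where $\gamma,\gamma'\ne0$ and $z$ are known. Conversely, if this equation holds and the $r+1$ rows span $\mathbb C^r$, the new columns exist and are unique.

*A sum* on a row $y$ and a set $J\subseteq I\sqcup K$ uses two new rows. The row $y'$ is observed in the reference columns outside $J$, and $y''$ in those inside $J$. A relation on $y,y',y''$ then determines both new rows from $y$. We also observe $y'$ in column $g$. This *output* equals

$$\gamma^{-1}\sum_{\beta\in J}g_\beta y_\beta+\text{known}. \tag{7}$$

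**The rank-one condition.** Add rows $u_1,\dots,u_a$, observed in the reference columns $K$. Each lies in a known translate of $\mathbb C^I$. Add $b-1$ columns, observed in these rows and in the first $r-1$ reference rows. They have the form

$$v_j=v_j^0+s_j\nu,$$

where $v_j^0$ and $\nu$ are known and $s_j$ is free.

Suppose that $\nu,v_1^0,\dots,v_{b-1}^0$ are independent as linear forms on $\mathbb C^I$. There is then a unique point $z_i\in u_i+\mathbb C^I$ with $z_i\cdot\nu=0$ and with $z_i\cdot v_j^0$ equal to the observed entry $u_i\cdot v_j$ for every $j$. This point is known. The observations say precisely that

$$(u_i-z_i)\cdot(v_j^0+s_j\nu)=0\qquad\text{for all }i,j.$$

So the $a\times b$ matrix with rows $u_i-z_i$ has rank at most one. Conversely, a rank-one matrix whose rows are not all annihilated by $\nu$ determines the $s_j$ uniquely.

**The measurements.** Add a row $y$ observed in the reference columns $I$. For each $i$, add a row $y_i$ and a relation

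$$y_i=\gamma_iy+\gamma_i'u_i+\text{known}.$$

For each $\alpha\in I$, apply a sum to $y_i$ and the set $\{\alpha,(i,\alpha)\}$, treating its output as a parameter. By (7), this imposes

$$g_{(i,\alpha)}y_{(i,\alpha)}=M_{i\alpha}+\text{known},\qquad
M_{i\alpha}:=-\frac{\gamma_i'}{\gamma_i}\,g_\alpha\,(u_i-z_i)_\alpha. \tag{8}$$

The data enter $M$ only through a translation and through row and column scalings, so $M$ is subject exactly to the rank-one condition. For the remaining $\beta\in K$, put $\hat y_\beta=g_\beta y_\beta$. Finally, apply a sum to $y$ and each $J_k$. These $q$ outputs are the final entries. Up to known nonzero factors and known translations, they are the measurements (6).

**Verification.** Let $P$ be the open set of parameters on which the reference block is invertible, every $g_\beta$ is nonzero, and the conditions above on minors and independence hold.

A rank-$r$ matrix with parameters in $P$ and with $M\ne0$ determines $M$ and the free variables $\hat y_\beta$. Conversely, these and the parameters determine every row and column by the formulas above. The inverse is regular on the open set where $\nu$ does not annihilate all the $u_i-z_i$ and the rows of each relation span $\mathbb C^r$. On these open sets, the observation map is isomorphic to the product of (6) with $\mathrm{id}_P$.

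We must check that $M_*$ is reached. Start from a general rank-$r$ matrix. Its parameters lie in $P$, and every $(u_i-z_i)_\alpha$ is nonzero. By changing $g$ and the rows $y_i$, we can give $g_\alpha$ and $\gamma_i'/\gamma_i$ any nonzero values, while keeping all coefficients of these relations nonzero. By (8) we can thus obtain any rank-one matrix without zero entries, including $M_*$. Choosing the auxiliary rows of the sums generally keeps the parameters in $P$.

The observation map is therefore dominant and generically finite. So the index matrix is minimal, and it simulates the given problem. $\square$

*Proof of Theorem 1.2.* Lemmas 5.3 and 5.4 give the index matrix. It is indecomposable because $R\wr H$ is primitive.

Now let $\Gamma$ be a finite group. Remove enough rational points from the affine line that the geometric étale fundamental group $\Pi$ of the complement surjects onto $\Gamma$. Let $\Pi_0$ be the intersection of the kernels of all such surjections. It is open and characteristic, because $\Pi$ is topologically finitely generated.

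A rational base point identifies the arithmetic fundamental group with $\Pi\rtimes\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ [9]. The open subgroup $\Pi_0\rtimes\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)$ defines a geometrically connected cover over $\mathbb Q$. Its geometric monodromy group is $H=\Pi/\Pi_0$. A primitive element integral over $\mathbb Q[c]$ gives the polynomial $f$. The resulting group $S_3\wr H$ surjects onto $\Gamma$. $\square$

For example, $f=\lambda^h-c$ gives indecomposable index matrices with $3^h$ solutions and group $S_3\wr C_h$. These are solvable by radicals for every $h$. Taking $h=1$ and $R$ of type $E_6$ gives an index matrix whose 27 solutions have the Galois group of the lines on a cubic surface.

## 6. Conclusion

We have determined the Galois groups of the indecomposable minimal problems that have a multiple solution. With at least three solutions, such a group consists of copies of one basic Weyl group, permuted by an arbitrary transitive group. Index matrices realize all these groups whenever the permuting group comes from a cover defined over $\mathbb Q$, and every finite group appears as a quotient.

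Two limitations remain. First, our index matrices have a rank that grows with the group, and we do not determine which groups they realize in a fixed rank. Second, the existence of a multiple solution is not automatic. For a quadratic map $Q$, the quadratic map $(p,y)\mapsto(Q(p),dQ_p(y))$ has the same Galois group, but none of its singular solutions is isolated. We do not know whether an indecomposable problem without multiple solutions can have a group outside our list.

## References

[1] H. Bass, E. Connell, and D. Wright. The Jacobian conjecture: reduction of degree and formal expansion of the inverse. *Bull. Amer. Math. Soc.*, 7, 1982.

[2] A. Beauville. Variétés de Prym et jacobiennes intermédiaires. *Ann. Sci. École Norm. Sup.*, 10, 1977.

[3] D. I. Bernstein. Completion of tree metrics and rank 2 matrices. *Linear Algebra Appl.*, 533, 2017.

[4] P. Deligne. La conjecture de Weil II. *Publ. Math. IHÉS*, 52, 1980.

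[5] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[6] T. Duff, V. Korotynskiy, T. Pajdla, and M. H. Regan. Galois/monodromy groups for decomposing minimal problems in 3D reconstruction. *SIAM J. Appl. Algebra Geom.*, 6, 2022.

[7] A. Esterov. Galois theory for general systems of polynomial equations. *Compos. Math.*, 155, 2019.

[8] I. M. Gelfand, M. M. Kapranov, and A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[9] A. Grothendieck. *Revêtements étales et groupe fondamental (SGA 1)*. Springer, 1971.

[10] J. Harris. Galois groups of enumerative problems. *Duke Math. J.*, 46, 1979.

[11] J. E. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge University Press, 1990.

[12] F. Jiang, M. Oskarsson, and K. Åström. On the minimal problems of low-rank matrix factorization. In *CVPR*, 2015.

[13] F. J. Király, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *J. Mach. Learn. Res.*, 16, 2015.

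[14] B. Kostant. Lie group representations on polynomial rings. *Amer. J. Math.*, 85, 1963.

[15] B. Kostant. On Whittaker vectors and representation theory. *Invent. Math.*, 48, 1978.

[16] K. Lamotke. The topology of complex projective varieties after S. Lefschetz. *Topology*, 20, 1981.

[17] M. Makhul, J. Schicho, and A. Warren. On Galois groups of type-1 minimally rigid graphs. *Discrete Comput. Geom.*, 75, 2026.

[18] L. Nicklasson and M. C. Tsakiris. The determinantal matroid. arXiv:2502.18222, 2025.

[19] Y. Sekiguchi and S. Tanigawa. Matrix completion discriminants. arXiv:2610.21341, 2026.

[20] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 31, 2010.

[21] F. Sottile and J. White. Double transitivity of Galois groups in Schubert calculus of Grassmannians. *Algebraic Geometry*, 2, 2015.

[22] R. Vakil. Schubert induction. *Ann. of Math.*, 164, 2006.
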